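# Signed Bijective-Contrastive Estimation: A Black-Box Separation of Learning from Sampling, and an Equivalence for Oblivious Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an energy-based model that cannot be sampled can still be trained efficiently in every direction in which its energy might be wrong. In the black-box model, it can. We construct a random family of energies on $O(d)$ bits, with hard constraints, and a signed version of bijective-contrastive estimation (BCE) that is consistent for all energies obeying these constraints. With polynomially many adaptive energy evaluations per data point, its efficiency on this family, relative to maximum likelihood, is $1-O(1/d)$ in every direction. Yet any algorithm that tries to produce a fresh sample from $2^{d/3}$ data points and evaluations has expected total variation error $1-o(1)$.

We then show that this cannot happen for a smooth proper loss that treats one data point at a time and evaluates the energy at polynomially many points chosen without looking at it. On a finite space, three properties of such contrast points are polynomially equivalent: some loss on them is efficient in all bounded directions of non-negligible variance; BCE on them is; and a Markov chain proposing them mixes rapidly from a random data point.

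## 1. Introduction

The likelihood gradient of an energy-based model (EBM) is an expectation under the model, and is usually estimated by Markov chain Monte Carlo (MCMC). Pseudolikelihood (Besag, 1975), score matching (Hyvärinen, 2005) and contrastive objectives avoid this step. In particular, *bijective-contrastive estimation* (BCE, Lim et al., 2020) learns the energy by classifying data against its images under random bijections. Lim et al. prove that it identifies the data density. They report that it fails in high dimension, and suspect the cross-entropy loss.

Later work suggests that such objectives do not really escape sampling. Score matching is statistically efficient, under smoothness conditions, when Langevin dynamics mixes rapidly, and a sparse cut produces a direction in which it is inefficient (Koehler et al., 2023). Other rapidly mixing diffusions give other efficient losses (Qin and Risteski, 2024). A restricted parametric model may omit the difficult directions, but a flexible model must learn the mass of every region. Does the ability to do so imply the ability to sample?

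We answer this question in two parts. First, learning can be exponentially easier than sampling when the energy is a black box. We give the contrasts in BCE both positive and negative weights, and construct energies with hard constraints that the resulting loss learns in every direction, although no algorithm can sample them with subexponentially many evaluations (Theorem 1).

Second, sampling is unavoidable for smooth proper losses of one data point that use finitely many contrast points, chosen independently of the energy. If such a loss is efficient in all bounded directions of non-negligible variance, then BCE on the same points is too, up to a polynomial, and the points define a rapidly mixing chain (Theorems 3 and 4). No convexity, boundedness or Lipschitz condition on the loss is needed.

## 2. Signed Bijective-Contrastive Estimation

### 2.1. Generating contrasts from signed mixtures

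Let $t$ be a random permutation of a finite set, with the same law as $t^{-1}$. The BCE objective is
$$\mathbb E_{x,t}\log\big(1+e^{f(x)-f(t(x))}\big).\tag{1}$$
It is linear in the law $R(x,\cdot)$ of $t(x)$. Suppose that we cannot draw from $R$, but can draw from a *decoy* distribution $C$ and from the mixture $R'=\frac1dR+(1-\frac1d)C$. Since $R=dR'-(d-1)C$, we still have an unbiased estimate of (1), with weights of size $O(d)$.

A sampler cannot subtract. If decoys look like genuine draws, it follows $R$ for $r$ steps with probability only $d^{-r}$. Learning needs one step of the chain in expectation, whereas sampling needs an actual trajectory. Our construction turns this into a lower bound against all algorithms.

### 2.2. Learning without sampling

Let $\mathcal X$ be a finite set or a Euclidean space. An energy $f:\mathcal X\to(-\infty,\infty]$ defines a density $p_f\propto e^{-f}$ with support $\{f<\infty\}$. The data follow $p=p_{f^*}$. A *direction* is a bounded measurable function on $\mathcal X$.

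Given a data point $y_0=x$ and an independent random seed $\xi$, a *loss* selects contrast points $y_1,\dots,y_m$ and returns
$$\ell(x,\xi;f)=\phi\big(x,\xi,f(y_0),\dots,f(y_m)\big),$$
where $\phi$ is $C^2$ in its finite energy arguments. The loss is *oblivious* if the contrast points depend only on $(x,\xi)$. The one adaptive loss that we use also consults the support of $f$, which adding a direction does not change.

Put $\mathcal L(u,v)=\mathbb E_{x\sim p_{f^*+u},\,\xi}\,\ell(x,\xi;f^*+v)$. We call $\ell$ *proper near $f^*$* if, near the origin of each finite-dimensional space of directions,

- $\mathcal L(u,u)\le \mathcal L(u,v)$, and
- $\mathcal L$ is finite and $C^2$, and can be differentiated under the expectation.

The second condition is automatic when $x$ and $\xi$ take finitely many values.

Let $\psi_h=\frac{d}{d\theta}\ell(x,\xi;f^*+\theta h)|_{\theta=0}$. The *efficiency* in direction $h$ is
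$$\mathrm{eff}(h)=\frac{\mathbb E[h(x)\psi_h]^2}{\mathrm{Var}_p(h)\,\mathbb E\psi_h^2}\in[0,1],\tag{2}$$
taken to be zero if the denominator is zero or infinite. In the model $f^*+\theta h$, this is the Cramér–Rao bound divided by the usual asymptotic variance of the estimator (van der Vaart, 1998, Chapter 5). Maximum likelihood has efficiency one.

For a finite set $S$, let $f_S$ equal $0$ on $S$ and $\infty$ elsewhere, and let $p_S$ be uniform on $S$.

**Theorem 1 (Learning without sampling)** *For every large $d$, there are a finite set $\mathcal X$ with $\log|\mathcal X|=O(d)$, two distributions $\mathcal D_1,\mathcal D_2$ over subsets $S\subset\mathcal X$, and a loss, signed BCE, that makes $O(d)$ adaptive energy evaluations and is not told $S$. Statements (a)–(c) hold for every $S$ that either distribution can produce.*

*(a) If $f^*$ has support $S$, the expected loss is convex on the energies with support $S$. Its minimizers there are exactly $f^*$ plus constants.*

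*(b) At $f^*=f_S$, the efficiency is at least $1/(256d^7)$ in every direction that is not constant on $S$. Under $\mathcal D_1$, averaging the loss over $d^4$ independent seeds raises this bound to $1-16/d$.*

*(c) Let $\mathcal F\ni f^*$ be any finite class of energies with support $S$ and values in $[-1,1]$ on $S$. With $O(d^6\delta^{-4}\log(2|\mathcal F|))$ data points, the empirical minimizer over $\mathcal F$ is within total variation $\delta$ of $p$ with probability at least $0.9$.*

*(d) Draw $S$ from either distribution. Consider any randomized algorithm that receives at most $2^{d/3}$ independent samples from $p_S$, makes at most $2^{d/3}$ adaptive evaluations of $f_S$, and outputs $X\in\mathcal X$. Then*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X\mid S,\mathrm{data}),\,p_S\big)\ge1-o(1).$$
*Under $\mathcal D_2$, there is moreover a set of $p_S$-mass $1-o(1)$, determined by the instance and the data, in which the algorithm evaluates or outputs a point with probability only $O(2^{-d/3})$.*

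All proofs are in Appendix A. Conditioning on the data in (d) means that copying a data point does not count as sampling. The sampler may know the construction and use unlimited computation. The first family shows that nearly full efficiency does not give a sampler. In the second, almost all of the distribution cannot even be reached.

### 2.3. A variant with oblivious contrast points

Adaptivity can be removed if we solve an estimating equation instead of minimizing a loss. Formula (2) applies unchanged to an unbiased estimating function.

**Theorem 2 (An oblivious estimating equation)** *For the families of Theorem 1, there is an estimating function $\psi_h(x,\xi;f)$, linear in $h$, that evaluates $f$ and $h$ at three points determined by $(x,\xi)$. It has mean zero under $p_f$ for every $f$ with support $S$. At $f_S$, its efficiency is $\Omega(d^{-22})$ in every direction that is not constant on $S$.*

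### 2.4. Relation to earlier separations

Pabbaraju et al. (2023) give a polynomial exponential family for which score matching is efficient and sampling is NP-hard. Closest to Theorem 1, Risteski and Vuong (2026) construct bounded-width Ising models for which, under cryptographic assumptions, fresh samples cannot be generated even from the data and the parameters.

Those results concern explicit models, whereas ours is an oracle separation. Their learning guarantees, however, are for the parameters of a restricted family. Theorem 1 gives efficiency in every direction, including the indicator of every set. This is the regime in which sparse-cut arguments tie learning to mixing, and we know of no earlier separation in it.

Hiding a graph behind random names is a technique of Childs et al. (2003). Gilyén et al. (2021) use it with added structure that misleads classical exploration.

## 3. Efficient oblivious losses are samplers

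Fix an oblivious loss with $m$ contrast points, and let $K(x,\cdot)$ be the law of a uniformly chosen one. Write $\kappa(dx,dy)=dx\,K(x,dy)$, and let $\kappa^\top$ be its image under the swap $(x,y)\mapsto(y,x)$. Following Tierney (1998), take a version of $j=d\kappa/d(\kappa+\kappa^\top)$ with values in $[0,1]$ and $j(x,y)+j(y,x)=1$. Define
$$\alpha_f(x,y)=\frac{e^{-f(y)}j(y,x)}{e^{-f(x)}j(x,y)+e^{-f(y)}j(y,x)},$$
with $0/0=1/2$. The Hastings ratio $j(y,x)/j(x,y)$ plays the role of a Jacobian and does not involve the energy. We obtain a loss and a chain.

- The *associated BCE loss* is $-\log(1-\alpha_f(x,y))$ with $y\sim K(x,\cdot)$. It is BCE for the swap bijection, or equivalently conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). For Gaussian shifts, it is the additive BCE of Lim et al.
- The *associated chain* proposes $y\sim K(x,\cdot)$ at rate one and accepts with probability $\alpha_{f^*}(x,y)$ (Barker, 1965). Each proposal costs one energy evaluation.

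Let
$$e_\ell(\delta)=\inf\{\mathrm{eff}_\ell(h):\|h\|_\infty\le1,\ \mathrm{Var}_p(h)\ge\delta\},$$
where an empty infimum is one.

**Theorem 3 (Comparison with BCE)** *Let $\ell$ be an oblivious loss with $m$ contrast points that is proper near $f^*$. Let $\|h\|_\infty\le1$ and $\mathrm{Var}_p(h)=\sigma^2>0$. If $\mathrm{eff}_\ell(h')\ge\epsilon>0$ whenever $\|h'-h\|_\infty\le\sigma/4$, then*
$$\mathrm{eff}_{\rm BCE}(h)\ge\frac{\epsilon^2\sigma^2}{1024\,m}.$$
*Consequently, $e_{\rm BCE}(\delta)\ge\delta\,e_\ell(\delta/3)^2/(1024m)$.*

**Theorem 4 (Efficiency and mixing)** *Let $\ell$ be as in Theorem 3, and let $(X_T)$ be the associated chain with $X_0\sim p$. Let $c$ be a measurable map from $\mathcal X$ to a finite set, let $I$ be the entropy of $c(X_0)$, and put*
$$\Delta(T)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_T\mid c(X_0)),\,p\big).$$
*For $\delta\in(0,1)$, we have $\Delta(T)\le\delta$ whenever $T\ge I/(\delta^2e_{\rm BCE}(\delta^2/8))$, and hence whenever*
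$$T\ge\frac{2^{13}\,m\,I}{\delta^4\,e_\ell(\delta^2/24)^2}.$$
*Conversely, suppose that $\mathcal X$ is finite, $c$ is the identity, $T\ge1$ and $\Delta(T)\le\delta/4$. Then $e_{\rm BCE}(\delta)\ge1/(2T)$.*

On a finite space, take $c$ to be the identity, so that $I\le\log|\mathcal X|$. Then $\Delta$ measures average mixing, as studied by Münch and Salez (2023). An efficient oblivious loss therefore turns one data point into a nearly independent new sample. On a Euclidean space, the chain forgets any finite-precision description of its starting point.

**Corollary 5 (Oblivious losses fail on the hard families)** *Fix any oblivious loss with $m\le2^{d/10}$ on the space of Theorem 1. With probability $1-o(1)$ over $S$ from either distribution, the loss is not proper near $f_S$, or it has $e_\ell(1/96)<2^{-d/10}$ there.*

Together with Theorem 2, this shows that oblivious estimating equations can be exponentially more efficient than oblivious losses.

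Koehler et al. (2023) relate particular losses to particular chains, and Qin and Risteski (2024) pass from diffusions to losses. Nagai and Yano (2026) attach Stein operators to a class of proper scoring rules and characterize exact efficiency. Theorem 4 starts from an arbitrary oblivious proper loss and produces a chain.

Its proof uses the symmetry of the derivative of a proper score (Dawid et al., 2012). Passing from a signed symmetric operator to a chain is in the spirit of the fixed-node sampler of Bravyi et al. (2023). There the entries of the operator are computable and its norm is bounded. Here neither is assumed, and the needed bound is derived from efficiency itself.

## 4. Difficulties that remain

Theorem 3 bears on the diagnosis of Lim et al. (2020). For Gaussian shifts, replacing cross entropy by another proper loss on the same contrast points improves the efficiency profile at most polynomially. An exponential failure of this profile has to be repaired by other means, such as changing the bijections.

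The separation is artificial. It uses infinite energies, and its estimators are shown to be consistent only for supports of the prescribed form. We do not know a natural model that behaves in this way. Theorems 3 and 4 count energy evaluations and ignore the cost of computing the Hastings ratio. They do not cover losses that use spatial derivatives of the energy, couple several data points, or are proper only when a normalizing constant is also fitted. We have not optimized any exponents.

## 5. Conclusion

In the black-box model, an EBM can be efficiently learnable in every direction while sampling it takes exponentially many evaluations. Either adaptive signed contrasts or an oblivious estimating equation can achieve this. For the oblivious proper losses considered here, efficiency is polynomially equivalent to that of BCE and, on finite spaces, to average mixing of the associated chain.

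## Appendix A. Proofs

In Lemma 6 and the proofs of Theorems 1 and 2, inner products, norms and variances refer to uniform distributions unless indicated otherwise.

**Lemma 6** *Let $U$ be a doubly stochastic matrix such that every row of $\frac1r\sum_{i=r}^{2r-1}U^i$ is uniform. Then $\langle g,(\mathrm{Id}-U)g\rangle\ge\mathrm{Var}(g)/(4r^2)$ for all $g$.*

**Proof** For the stationary chain $(Y_i)$, the triangle inequality in $L^2$ gives
$$2\mathrm{Var}(g)=\frac1r\sum_{i=r}^{2r-1}\mathbb E\big(g(Y_0)-g(Y_i)\big)^2\le4r^2\,\mathbb E\big(g(Y_0)-g(Y_1)\big)^2=8r^2\langle g,(\mathrm{Id}-U)g\rangle.\qquad\blacksquare$$

### Proof of Theorem 1

**Step 1: the hidden chains.** Let $N=2^d$ and $V=[N]\times\mathbb Z_d\times[N]$. Call the coordinates of a vertex its *column*, *level* and *index*. Let $C$ be uniform on level $0$.

Let $U$ be the walk that raises the level by one and redraws the index uniformly. It also redraws the column uniformly if the old or the new level is $0$. This walk is doubly stochastic. After $d$ or more steps its column and index are uniform and independent, so Lemma 6 applies with $r=d$.

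For $\mathcal D_1$, set $R(v,u)=1/|V|$. For $\mathcal D_2$, set $R=(U+U^\top)/2$. In both cases $R$ is symmetric and stochastic, its entries are at most $1/N$, and
$$\langle g,(\mathrm{Id}-R)g\rangle\ge\gamma\,\mathrm{Var}(g),\qquad\gamma=\frac1{4d^2}.\tag{3}$$

**Step 2: the instance.** Let $A=2dN^2$, so that all $AR(v,u)$ and $AC(u)$ are integers. Each vertex $v$ has two lists of tokens, and each token points to a vertex.

- The *positive list* contains, for each $u$, $AR(v,u)$ genuine tokens and $(d-1)AC(u)$ decoy tokens pointing to $u$.
- The *negative list* contains, for each $u$, $(d-1)AC(u)$ decoy tokens pointing to $u$.

Shuffle all lists independently and uniformly. Concatenate the two lists of $v$, to total length $L=(2d-1)A$, and let $t(v,s)$ be the vertex to which position $s$ points. Put $w(s)=2d-1$ on the positive list and $w(s)=-(2d-1)$ on the negative list. For uniform $s$ the decoys cancel:
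$$\mathbb E_s[w(s)g(t(v,s))]=Rg(v),\qquad\mathbb E_s w(s)=1.\tag{4}$$
For uniform $(v,s)$, the law of $t(v,s)$ is a mixture of $C$ and the uniform law. Hence
$$\Pr(t(v,s)=u)\le d/|V|\quad\text{for all }u.\tag{5}$$

Let $k=4d$, and name the vertices by an independent uniformly random injection $\nu:V\to\{0,1\}^k$. Define
$$\mathcal X=\{0,1\}^k\times[L]\times\{0,1\}^{\le k},$$
$$B_v=\{(\nu(v),s,z):s\in[L],\ z\text{ is a prefix of }\nu(t(v,s))\},\qquad S=\bigcup_vB_v.$$
The empty string $\emptyset$ counts as a prefix. Every *block* $B_v$ has $L(k+1)$ elements, and $\log|\mathcal X|=O(d)$.

**Step 3: the loss, and part (a).** Let $f$ have support $S$. Given $\nu(v)$ and $s$, we can read $\nu(t(v,s))$ one bit at a time: the bit after the prefix $z$ is $0$ exactly when $f(\nu(v),s,z0)<\infty$.

Given $x\in B_v$, draw a uniform $s$ and read the name of $u=t(v,s)$. Then draw $y$ uniformly from $B_u$, by choosing a uniform position and prefix length and reading that prefix. Signed BCE is
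$$\ell=w(s)\log\big(1+e^{f(x)-f(y)}\big).$$
It uses at most $2k+2$ evaluations. By (4), its expectation is
$$\sum_{x,y\in S}p(x)\bar R(x,y)\log\big(1+e^{f(x)-f(y)}\big),\tag{6}$$
where $\bar R(x,y)=R(v,u)/|B_u|$ for $x\in B_v$ and $y\in B_u$. The matrix $\bar R$ is symmetric and stochastic, so by Birkhoff's theorem (6) is an instance of (1).

For a mean-zero $h$ on $S$, write $h=\bar h+h^\perp$, where $\bar h$ is the average of $h$ on each block. By (3),
$$\langle h,(\mathrm{Id}-\bar R)h\rangle=\|h^\perp\|^2+\langle\bar h,(\mathrm{Id}-R)\bar h\rangle\ge\gamma\|h\|^2.\tag{7}$$
In particular, $\bar R$ is irreducible.

The function (6) is convex in $f$. If $\bar R(x,y)>0$, the sum of its $(x,y)$ and $(y,x)$ terms is minimized exactly when $f(x)-f(y)=f^*(x)-f^*(y)$. Irreducibility now gives (a).

**Step 4: parts (b) and (c).** At $f_S$ we have $\psi_h=\frac12w(s)(h(x)-h(y))$, and we may assume that $h$ has mean zero. By (4) and (7),
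$$\mathbb E[h(x)\psi_h]=\tfrac12\langle h,(\mathrm{Id}-\bar R)h\rangle\ge\frac{\|h\|^2}{8d^2}.$$
By (5), $\mathbb E\psi_h^2\le d^2\cdot2(1+d)\|h\|^2\le4d^3\|h\|^2$. Thus $\mathrm{eff}(h)\ge1/(256d^7)$.

Under $\mathcal D_1$ we have $\mathbb E[\psi_h\mid x]=h(x)/2$. The average over $d^4$ seeds has covariance $\|h\|^2/2$ with $h$, and second moment at most $(\frac14+\frac4d)\|h\|^2$. Its efficiency is at least $1/(1+16/d)$. This proves (b).

For (c), take $f\in\mathcal F$ and put $h=f-f^*$ on $S$. For $\theta\in[0,1]$, the energy $f_\theta=f^*+\theta h$ has values in $[-1,1]$ on $S$, so $e^{-2}p_S\le p_{f_\theta}\le e^2p_S$.

The second derivative of $\log(1+e^z)$ is bounded below by a positive constant on $[-2,2]$. By (7), the second derivative of (6) along $f_\theta$ is therefore $\Omega(\mathrm{Var}(h)/d^2)$. The first derivative vanishes at $\theta=0$, so the excess risk of $f$ is $\Omega(\mathrm{Var}(h)/d^2)$. Also,
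$$\sum_x|\partial_\theta p_{f_\theta}(x)|\le\mathrm{Var}_{p_{f_\theta}}(h)^{1/2}\le e\,\mathrm{Var}(h)^{1/2}.$$
Hence $\mathrm{TV}(p_f,p)^2$ is at most $O(d^2)$ times the excess risk.

The loss is $O(d)$ in absolute value on $\mathcal F$. With $n$ data points, Hoeffding's inequality and a union bound show that the empirical minimizer has excess risk $O\big(d\sqrt{\log(2|\mathcal F|)/n}\big)$ with probability at least $0.9$. This proves (c).

**Step 5: what a sampler sees.** Let $Q=2^{d/3}$. We give the algorithm a stronger oracle, which answers a query $(a,s)$ with $\nu(t(v,s))$ if $a=\nu(v)$, and with $\bot$ if $a$ is not a name.

One such query simulates an energy evaluation. A data point can be generated from the name of a uniform vertex and one query. We also make the algorithm query its output, and assume that it never repeats a query. There are then at most $q=3Q+1$ steps, each of which is a data vertex or a query.

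Consider the following *ideal process*, which grows a forest whose nodes carry vertices.

- Each data vertex creates a root carrying an independent uniform vertex.
- A query $(a,s)$, where $a$ names a node carrying $v$, creates a child of that node. A token is drawn uniformly, with replacement, from the list of $v$ that contains position $s$. The child carries the vertex to which this token points.
- Each new node receives, and reveals, a uniform name among the strings that have not yet appeared.
- Every other query returns $\bot$.

Expose the real instance only as it is queried. Conditionally on everything exposed, the remaining tokens of each list are in uniform order. The remaining vertices are named by a uniform injection into the strings that have not appeared. The real and ideal processes can therefore be coupled until one of two events occurs.

1. The ideal process draws a vertex for the second time. This includes drawing a token twice. Each draw hits any given vertex with probability at most $1/N$.
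2. A newly queried string is the real name of an unexposed vertex. At each step, this has probability at most $|V|/(2^k-q)\le2/N$.

The coupling fails with probability at most $(q^2+2q)/N=O(2^{-d/3})$. If it succeeds, every point of $S$ that the algorithm evaluates or outputs lies in the block of a node.

In the ideal process, the answers do not depend on the tokens or vertices drawn. Condition on the algorithm's coins and all the answers. This fixes the shape of the forest and the node, if any, of the output. The edges are then independently genuine, each with probability $1/d$ or $0$ according to the list used. Every decoy edge ends at level $0$.

**Step 6: part (d).** For $\mathcal D_1$, let $W$ be the union of the blocks that have nonzero level and contain no data point. Then $p_S(W)\ge1-1/d-Q/|V|$. In the ideal process, the output can lie in $W$ only if its node is not a root and the edge into that node is genuine. Hence $\Pr(X\in W)\le1/d+O(2^{-d/3})$.

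For $\mathcal D_2$, put $r_0=\lceil d/\log_2d\rceil$. Let $W$ be the union of the blocks whose level has cyclic distance at least $r_0$ from $0$, and whose column contains no data point. Then
$$p_S(W)\ge1-2r_0/d-Q/N=1-o(1).$$

Suppose that the block of a node lies in $W$. Its column differs from that of its root. A column can change only on an edge with an endpoint at level $0$, so the path from the root visits level $0$. After the last visit, every edge is genuine and changes the level by $\pm1$. The path therefore ends with at least $r_0$ genuine edges.

For a given node, this has probability at most $d^{-r_0}\le2^{-d}$. A union bound over the nodes and Step 5 show that the algorithm evaluates or outputs a point of $W$ with probability $O(2^{-d/3})$.

In both cases, $W$ is determined by the instance and the data. The law of $X$ given these depends only on $S$ and the data. The expected total variation distance is thus at least $\mathbb E\,p_S(W)-\Pr(X\in W)=1-o(1)$. $\blacksquare$

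### Proof of Theorem 2

**Step 1: definition and unbiasedness.** Let $r=k+1$ and $x=(a,s,z)\in S$.

If $|z|<k$, use the contrast points $(a,s,z0)$ and $(a,s,z1)$. Let $x^+$ be the one with finite energy, and put $\omega_h=0$.

If $|z|=k$, draw a uniform $s'\in[L]$ and use the contrast points $x^+=(a,s',\emptyset)$ and $(z,s',\emptyset)$. Put
$$\omega_h=r\,w(s)\big[h(a,s',\emptyset)-h(z,s',\emptyset)\big].$$

With $b=4rd^{3/2}$ and $M=16r^2b^2/\gamma=O(d^9)$, define
$$\psi_h=e^{f(x)}\big\{M[h(x)-h(x^+)]+\omega_h\big\}.$$

The move $x\mapsto x^+$ is doubly stochastic on each block. Let $h_0(v)=\mathbb E_{s'}h(\nu(v),s',\emptyset)$. For uniform $x\in S$ we have $\Pr(|z|=k)=1/r$, so (4) gives
$$\mathbb E\omega_h=\mathbb E_v[(\mathrm{Id}-R)h_0(v)]=0.$$
The expression in braces therefore has mean zero under $p_S$. Since $p_f(x)e^{f(x)}$ is constant on $S$, the function $\psi_h$ has mean zero under $p_f$.

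**Step 2: efficiency.** Let $f=f_S$. Adding a constant to $h$ does not change $\psi_h$, so take $h=\bar h+h^\perp$ with mean zero. States with empty prefix form a $1/r$ fraction of each block. Together with (5), this gives, for every $g$,
$$\mathbb E\omega_g^2\le\frac1r\cdot4r^2d^2\cdot2(r+rd)\|g\|^2\le b^2\|g\|^2.$$
By (4) and (3), $\mathbb E[\bar h\,\omega_{\bar h}]=\langle\bar h,(\mathrm{Id}-R)\bar h\rangle\ge\gamma\|\bar h\|^2$. Hence
$$\mathbb E[h\,\omega_h]\ge\gamma\|\bar h\|^2-2b\|\bar h\|\|h^\perp\|-b\|h^\perp\|^2\ge\frac\gamma2\|\bar h\|^2-\Big(\frac{2b^2}\gamma+b\Big)\|h^\perp\|^2.$$

Within a block, $x\mapsto x^+$ advances the prefix length cyclically and redraws the position once per cycle. Lemma 6, applied to each block, gives
$$M\,\mathbb E\big[h(x)(h(x)-h(x^+))\big]\ge\frac{M}{4r^2}\|h^\perp\|^2=\frac{4b^2}\gamma\|h^\perp\|^2.$$
Adding the last two inequalities yields $\mathbb E[h\psi_h]\ge\frac\gamma2\|h\|^2$. Finally, $\mathbb E\psi_h^2\le(2M+b)^2\|h\|^2\le9M^2\|h\|^2$. The efficiency is at least $(\gamma/(6M))^2=\Omega(d^{-22})$. $\blacksquare$

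### Proof of Theorem 3

**Step 1: the efficiency of BCE.** Write $\alpha=\alpha_{f^*}$, $\eta(dx,dy)=p(dx)K(x,dy)$ and $\nabla h(x,y)=h(x)-h(y)$. By definition, $\alpha(x,y)+\alpha(y,x)=1$ and the measure $\alpha\eta$ is symmetric. The associated chain is thus reversible, with Dirichlet form
$$\mathcal E(h)=\frac12\int(\nabla h)^2\alpha\,d\eta.$$
For BCE, $\psi_h=\alpha\nabla h$. Symmetrizing gives $\mathbb E[h(x)\psi_h]=\mathbb E\psi_h^2=\mathcal E(h)$, so
$$\mathrm{eff}_{\rm BCE}(h)=\mathcal E(h)/\mathrm{Var}_p(h).\tag{8}$$

**Step 2: properness gives symmetry.** From now on, $\psi$ refers to $\ell$. For small $u$, properness implies $\partial_v\mathcal L(u,u)[g']=0$ for each direction $g'$ in the finite-dimensional space considered. At $u=0$ this says that $\mathbb E\psi_{g'}=0$.

Differentiate the same identity along $u=\theta g$, using $\partial_\theta\log p_{f^*+\theta g}|_{\theta=0}=-(g-\mathbb E_pg)$. We obtain
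$$H(g,g'):=\mathbb E[g(x)\psi_{g'}]=\partial_v^2\mathcal L(0,0)[g,g'].$$
Thus $H$ is symmetric and positive semidefinite, and $H(1,\cdot)=0$.

**Step 3: efficiency bounds the gradient.** Efficiency is invariant under scaling. Rescale $h$ to have variance one, so that $\|h\|_\infty\le1/\sigma$ and the hypothesis holds within distance $1/4$ of $h$. Let $\lambda=H(h,h)$, which is positive because $\mathrm{eff}_\ell(h)>0$.

Take $\|g\|_\infty\le1$ and $s=\sqrt\epsilon/4\le1/4$. The directions $h\pm sg$ have standard deviation at least $3/4$ and efficiency at least $\epsilon$. Therefore $\psi_{h\pm sg}\in L^2$, and
$$H(h\pm sg,h\pm sg)\ge\tfrac34\sqrt\epsilon\,\|\psi_{h\pm sg}\|_2.$$
Adding these two inequalities and applying the triangle inequality gives
$$2\lambda+2s^2H(g,g)\ge\tfrac32\sqrt\epsilon\,s\,\|\psi_g\|_2.$$
Since $H(g,g)\le\|\psi_g\|_2<\infty$, it follows that
$$\|\psi_g\|_2\le8\lambda/\epsilon.\tag{9}$$

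By the chain rule, $\psi_g=\sum_{i=0}^ma_ig(y_i)$, with random coefficients $a_i$ that do not depend on $g$. When several points coincide, move their total coefficient to the first of them.

Take a refining sequence of finite measurable partitions of $\mathcal X$ that eventually separates any two points. For one partition, let $g$ take independent random signs on the cells, and average the square of (9):
$$\mathbb E\sum_{\text{cells }B}\Big(\sum_{i:\,y_i\in B}a_i\Big)^2\le(8\lambda/\epsilon)^2.$$
Fatou's lemma along the sequence gives
$$G^2:=\mathbb E\sum_ia_i^2\le(8\lambda/\epsilon)^2.\tag{10}$$

**Step 4: comparison.** Define a signed measure on pairs by $\mu(B)=\mathbb E\sum_ia_i\mathbf 1_B(x,y_i)$. It is finite by (10), and $\int g(x)g'(y)\,d\mu=H(g,g')$. By Step 2, it is symmetric and has zero marginals. Hence
$$\lambda=-\frac12\int(\nabla h)^2d\mu.$$

Let $D=\{\alpha\ge1/2\}$. Every pair lies in $D$ or has its swap in $D$, and $|\mu|$ is symmetric. Cauchy–Schwarz therefore gives
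$$\lambda\le\int_D(\nabla h)^2d|\mu|\le\mathbb E\sum_{i=1}^m|a_i|\,\mathbf 1_D(x,y_i)\,\nabla h(x,y_i)^2\le G\Big(m\int_D(\nabla h)^4d\eta\Big)^{1/2}.$$
Since $(\nabla h)^2\le4/\sigma^2$ and $\mathbf 1_D\le2\alpha$, the last integral is at most $16\,\mathcal E(h)/\sigma^2$. Insert (10) and cancel $\lambda$. This gives $\mathcal E(h)\ge\epsilon^2\sigma^2/(1024m)$, which is the first claim by (8).

For the second claim, let $\|h\|_\infty\le1$ and $\sigma^2=\mathrm{Var}_p(h)\ge\delta$. If $\|h'-h\|_\infty\le\sigma/4$, then $\frac45h'$ has supremum norm at most one and variance at least $9\sigma^2/25\ge\delta/3$. The first claim thus applies with $\epsilon=e_\ell(\delta/3)$, unless this is zero and there is nothing to prove. $\blacksquare$

### Proof of Theorem 4

**Step 1: entropy dissipation.** Assume that $I>0$, since otherwise $\Delta=0$. Let $P_\tau$ be the semigroup of the chain. For each value $i$ with $\pi_i=p(c=i)>0$, put
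$$\rho_{i,\tau}=P_\tau\mathbf 1_{\{c=i\}}/\pi_i.$$
By reversibility, this is the density with respect to $p$ of $X_\tau$ given $c(X_0)=i$. Also, $\sum_i\pi_i\rho_{i,\tau}=1$ almost everywhere.

We use the standard dissipation estimate (Diaconis and Saloff-Coste, 1996). For a density $\rho$ bounded above and away from zero, and $\rho_\tau=P_\tau\rho$,
$$-\frac d{d\tau}\mathbb E_p[\rho_\tau\log\rho_\tau]=\frac12\int\nabla\rho_\tau\,\nabla\log\rho_\tau\;\alpha\,d\eta\ge4\,\mathcal E(\sqrt{\rho_\tau}),$$
because $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. Apply this to $(1-\zeta)\rho_{i,0}+\zeta$, integrate over $[0,T]$, and let $\zeta\to0$ using Fatou's lemma. Summing with weights $\pi_i$, we find a time $\tau\le T$ such that
$$\sum_i\pi_i\,\mathcal E(\sqrt{\rho_{i,\tau}})\le\frac I{4T}.\tag{11}$$

**Step 2: reduction to bounded directions.** The vectors $v(x)=(\sqrt{\pi_i\rho_{i,\tau}(x)})_i$ have unit length and nonnegative entries. Put
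$$z(x,y)=\tfrac12|v(x)-v(y)|^2=1-\langle v(x),v(y)\rangle\in[0,1].$$
Every density $\rho$ satisfies $\mathrm{TV}(\rho p,p)^2\le1-(\mathbb E_p\sqrt\rho)^2$. By Jensen's inequality and the monotonicity of $\Delta$,
$$\mathbb E_{p\otimes p}\,z=\sum_i\pi_i\big(1-(\mathbb E_p\sqrt{\rho_{i,\tau}})^2\big)\ge\Delta(\tau)^2\ge\Delta(T)^2.$$

Take the random Fourier feature $h(x)=\cos(\langle Z,v(x)\rangle+\Theta)$ of Rahimi and Recht (2007), with $Z$ standard Gaussian and $\Theta$ independent and uniform on $[0,2\pi]$. Then
$$\mathbb E\big(h(x)-h(y)\big)^2=1-e^{-z}\in[z/2,z].$$
It follows that $\mathbb E\,\mathrm{Var}_p(h)\ge\Delta(T)^2/4$ and, by (11), that $\mathbb E\,\mathcal E(h)\le I/(8T)$.

Since $\|h\|_\infty\le1$, equation (8) gives
$$\mathrm{Var}_p(h)\le\frac{\delta^2}8+\frac{\mathcal E(h)}{e_{\rm BCE}(\delta^2/8)}.$$
Taking expectations,
$$\Delta(T)^2\le\frac{\delta^2}2+\frac I{2T\,e_{\rm BCE}(\delta^2/8)}.$$
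This proves the first bound on $T$. The second follows from Theorem 3.

**Step 3: the converse.** Let $\|h\|_\infty\le1$ and $\mathrm{Var}_p(h)\ge\delta$. We have
$$\mathrm{Cov}(h(X_0),h(X_T))\le2\Delta(T)\le\mathrm{Var}_p(h)/2.$$
The spectral theorem and the inequality $1-e^{-a}\le a$ give
$$\mathrm{Var}_p(h)-\mathrm{Cov}(h(X_0),h(X_T))\le T\,\mathcal E(h).$$
By (8), $\mathrm{eff}_{\rm BCE}(h)\ge1/(2T)$. $\blacksquare$

### Proof of Corollary 5

Run the associated chain from one data point for time
$$T=2^{17}m\,2^{d/5}\log|\mathcal X|=O(d\,2^{3d/10}),$$
stopping early if it would need more than $2^{d/3}$ evaluations. By Markov's inequality, it stops early with probability $o(1)$. Since the loss is oblivious, $K$ and $j$ do not depend on $S$. This is therefore an algorithm of the kind considered in Theorem 1(d).

Let $F$ be the event that the loss is proper near $f_S$ and has $e_\ell(1/96)\ge2^{-d/10}$. For $S$ in $F$, Theorem 4 with $\delta=1/2$ bounds the algorithm's expected total variation error by $1/2+o(1)$. Its overall expected error is thus at most $1-\Pr(F)/2+o(1)$. Theorem 1(d) forces $\Pr(F)=o(1)$. $\blacksquare$
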